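# A self-calibrating Gibbs posterior for the personalized minimum clinically important difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior yields credible intervals for the minimum clinically important difference (MCID) without a model for the response, but their coverage depends on the scale $\omega$ attached to the loss. We show that, for a scalar MCID, no deterministic scaling sequence gives correct coverage at all levels. The situation reverses when the MCID is personalized through $d$ covariates, with $d\to\infty$ and $d=o(n)$. Let $D_n(\omega)$ be the expected number of sampled patients on whom two independent posterior draws disagree, and increase $\omega$ until $\omega^2D_n(\omega)=4d$. We prove that the resulting posterior for a new patient's MCID is asymptotically normal, and that its credible intervals have asymptotically exact coverage at every level. The rule uses no bootstrap, bandwidth or density estimate. It allows general heteroscedasticity and adapts to the unknown convergence rate.

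## 1 Introduction

The MCID is the value of a diagnostic measure above which a patient is more likely than not to report a benefit. Hedayat, Wang and Xu (2015) expressed it as the minimizer of a misclassification risk. Syring and Martin (2017) used this to construct a Gibbs posterior, and proved that it contracts at the rate $n^{-1/(1+2\gamma)}$, where $\gamma$ measures how easily the MCID is identified. Their purpose was interval estimation, but their evidence on coverage was numerical. They also left open the personalized problem, in which the MCID depends on covariates. The question behind both is whether the loss can be scaled so that posterior probabilities become coverage probabilities.

This paper gives a positive answer for a linear personalized MCID with many covariates. The right scale is determined by one observable feature of the posterior, namely, how often two of its draws classify a sampled patient differently. The same rule works for every $\gamma>0$ and every credibility level. The main restrictions are that the covariates are a linear mixture of independent components and that the risk is locally symmetric.

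Some comments on earlier work will place the result. Syring and Martin (2023) obtained contraction rates for the personalized problem. The scaling algorithm of Syring and Martin (2019) treats one level at a time and uses the bootstrap, which is inconsistent for the minimizer of this loss (Abrevaya and Huang 2005). Methods that match a sandwich variance (Chernozhukov and Hong 2003; Lyddon, Holmes and Walker 2019; Tanaka 2026) rest on root-$n$ normality.

Our loss is that of maximum score estimation (Manski 1975; Kim and Pollard 1990). In fixed dimension, Jun, Pinkse and Wan (2015) derived limit laws for Gibbs posterior means. They and Cattaneo, Jansson and Nagasawa (2020) construct confidence intervals by simulating a limit law or by modifying the bootstrap. In growing dimension, Mukherjee, Banerjee and Ritov (2021) obtained rates and listed inference as open, and Feng, Duan, Ning and Zhao (2024) tested coefficients of a sparse threshold by kernel smoothing. We know of no published theorem giving exact coverage at all levels for the credible intervals of this Gibbs posterior.

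The proof compares the posterior with a particle in a Gaussian random potential. That model was studied by Mézard and Parisi (1991) and Fyodorov and Sommers (2007), and rigorously by Klimovsky (2012) and Ben Arous and Kivimae (2024). Seung, Sompolinsky and Tishby (1992) gave non-rigorous calculations for Gibbs learning of classifiers. The limit in Lemma 4(c) is the replica-symmetric formula of that literature, and we include a short proof of the version needed. Other borrowed techniques are credited where they are used.

Section 2 sets up the problem. Section 3 gives the negative result for a scalar MCID, the scaling rule and the coverage theorems. Section 4 has examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Personalized minimum clinically important difference

### 2.1 Notation and definitions

We observe $n$ independent copies of $(X,Y,Z)\sim P$. Here $X\in\mathbb R$ is the diagnostic measure, $Y\in\{-1,1\}$ is the patient-reported outcome, and $Z\in\mathbb R^d$ is a covariate vector. For $\theta\in\mathbb R^d$, put
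$$\ell_\theta(x,y,z)=\tfrac12\{1-y\,\mathrm{sign}(x-z^\top\theta)\},\qquad R(\theta)=P\ell_\theta,\qquad R_n(\theta)=\mathbb P_n\ell_\theta,$$
where $\mathbb P_n$ is the empirical measure. Let $\theta^\star$ minimize $R$. The personalized MCID at $z$ is $z^\top\theta^\star$.

Write $\eta(x,z)=P(Y=1\mid x,z)$ and $\|u\|^2=E(Z^\top u)^2$. The Euclidean norm is $|\cdot|$. The letters $N,N_0,N_1,\dots$ denote independent standard normal variables, $\Phi$ is their distribution function, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

### 2.2 Assumptions

Both $d$ and $P$ may depend on $n$. The index $\gamma>0$ is fixed. The constants $0<c<C<\infty$ and the limits in the assumptions are uniform in $n$.

**Assumption 1.** Given $Z=z$, the variable $X$ has a density $p(x\mid z)\le C$. With $p_0(z)=p(z^\top\theta^\star\mid z)$, we have $Ep_0(Z)\ge c$ and $\sup_z|p(z^\top\theta^\star+w\mid z)-p_0(z)|\to0$ as $w\to0$.

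**Assumption 2.** For all $u$, $R(\theta^\star+u)-R(\theta^\star)\ge c\min(\|u\|,1)^{1+\gamma}$. Moreover, for some function $0\le h\le C$,
$$R(\theta^\star+u)-R(\theta^\star)=\frac{E\{h(Z)|Z^\top u|^{1+\gamma}\}}{1+\gamma}+o(\|u\|^{1+\gamma}),\qquad \|u\|\to0 .$$

**Assumption 3.** $Z=A\xi$ for an invertible matrix $A$, where $\xi_1=1$, and $\xi_2,\dots,\xi_d$ are independent with mean 0, variance 1 and $E|\xi_j|^{3+2\gamma}\le C$.

The matrix $A$ is unknown, and the components of $\xi$ may be discrete or skewed. The functions $p_0$ and $h$ need no smoothness, sparsity or index structure.

To interpret Assumption 2, set $g(w,z)=\{2\eta(z^\top\theta^\star+w,z)-1\}\,p(z^\top\theta^\star+w\mid z)$. Then
$$R(\theta^\star+u)-R(\theta^\star)=E\int_0^{Z^\top u}g(w,Z)\,dw .$$
Suppose that $wg(w,z)\ge0$ and that $|g(w,z)|/|w|^\gamma\to h(z)\in[c,C]$ uniformly as $w\to0$. Given Assumptions 1 and 3, the expansion follows by integration, and the lower bound follows from the Paley–Zygmund inequality for $Z^\top u$. So $\gamma$ is the "ease of identification" index of Syring and Martin (2017). A positive derivative of $\eta$ in $x$ gives $\gamma=1$, and a symmetric cusp gives $\gamma<1$.

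The limits below involve
$$r=r_n=(d/n)^{1/(1+2\gamma)},\qquad \kappa=Ep_0(Z)\,E|N|,\qquad \mu=Eh(Z)\,E|N|^{1+\gamma}.$$
The procedure uses none of these quantities.

## 3 A calibrated Gibbs posterior

### 3.1 Motivation

For a prior $\Pi$ and a scale $\omega>0$, the Gibbs posterior is
$$\Pi_{n,\omega}(d\theta)\propto e^{-\omega nR_n(\theta)}\,\Pi(d\theta).$$
The equal-tailed credible interval for the MCID at $z$ is
$$I_{\omega,\alpha}(z)=\{x:\ \alpha/2\le\Pi_{n,\omega}(z^\top\theta\le x)\le1-\alpha/2\}.$$

**Assumption 4.** The prior has a density $\pi$ with $|\log\pi(\theta^\star+u)-\log\pi(\theta^\star)|\le Cd\|u\|$ for $\|u\|\le1$. Also, $-\log\Pi(\|\theta-\theta^\star\|\le1)=o(\sqrt{nd})$.

For example, suppose $\|\theta^\star\|$ is bounded and the eigenvalues of $EZZ^\top$ lie in $[c,C]$. Then a $\mathsf N(0,a^2I)$ prior qualifies if $a^2d\ge1$ and $\log(a^2d)=o(\sqrt{n/d})$.

Without covariates, deterministic scaling cannot achieve calibration.

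**Theorem 1.** *Let $d=1$ and $Z=1$, with $P$ and $\Pi$ fixed and satisfying Assumptions 1, 2 and 4. There is no deterministic sequence $\omega_n$ such that $P\{\theta^\star\in I_{\omega_n,\alpha}(1)\}\to1-\alpha$ for all $\alpha\in(0,1)$.*

*Proof.* See Appendix A.4. ∎

Covariates might be expected to make matters worse, since one scale must then serve many directions. In fact, they remove the obstruction.

### 3.2 Scaling the loss function

Let $q_i=\Pi_{n,\omega}(Z_i^\top\theta\le X_i)$. The expected number of sampled patients on whom two independent posterior draws disagree is
$$D_n(\omega)=2\sum_{i=1}^nq_i(1-q_i).$$
Define
$$\hat\rho(\omega)=\frac{\omega^2D_n(\omega)}{4d},\qquad \hat\omega=\inf\{\omega>0:\hat\rho(\omega)\ge1\},\tag{1}$$
with $\hat\omega=1$ if the set is empty.

The quantity $\omega^2D_n(\omega)/2$ is the functional variance of Watanabe (2010). For a regular, correctly specified likelihood it is close to $d$. For the present loss, the value that calibrates is $2d$.

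### 3.3 Coverage of the credible intervals

Let $Z_0$ be the covariate vector of a new patient. The proportion of the population whose MCID is covered is
$$\mathrm{cov}_n(\omega,\alpha)=P\{Z_0^\top\theta^\star\in I_{\omega,\alpha}(Z_0)\mid\text{data}\}.$$
The next theorem shows that $\hat\rho$ determines this proportion. Parametrize the scale as $\omega_n(\rho)=\lambda(\rho)r^\gamma$, where
$$\lambda(\rho)^{1+2\gamma}=\mu\,(\sqrt8\,\rho/\kappa)^{1+\gamma}(1+\rho)^{(\gamma-1)/2}.\tag{2}$$
The function $\lambda$ is continuous and strictly increasing, with $\lambda(0)=0$.

**Theorem 2.** *Let Assumptions 1–4 hold, with $d\to\infty$ and $d/n\to0$. Then, in probability, uniformly over $\alpha\in(0,1)$ and over $\rho$ in compact subsets of $(0,7/4)$,*
$$\hat\rho(\omega_n(\rho))\to\rho,\qquad \mathrm{cov}_n(\omega_n(\rho),\alpha)\to2\Phi(z_{\alpha/2}/\sqrt\rho)-1 .$$

*Proof.* See Appendix A.4. ∎

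Our main result concerns the data-driven scale (1).

**Theorem 3.** *Under the conditions of Theorem 2, the following hold.*

*(a) The selected scale satisfies*
$$\hat\omega=\{2+o_P(1)\}\,(\mu/\kappa^{1+\gamma})^{1/(1+2\gamma)}(d/n)^{\gamma/(1+2\gamma)}.$$

*(b) $\sup_\alpha|\mathrm{cov}_n(\hat\omega,\alpha)-(1-\alpha)|\to0$ in probability. In particular,*
$$P\{Z_0^\top\theta^\star\in I_{\hat\omega,\alpha}(Z_0)\}\to1-\alpha\quad\text{for every }\alpha\in(0,1).$$

*(c) Let $\tilde m_n$ be the median of $Z_0^\top\theta$ under $\Pi_{n,\hat\omega}$, and let $\tau_n=2^{-1/2}\{\kappa d/(\mu^2n)\}^{1/(1+2\gamma)}$. Then*
$$\sup_x\bigl|\Pi_{n,\hat\omega}(Z_0^\top\theta\le\tilde m_n+\tau_nx)-\Phi(x)\bigr|=o_P(1),\qquad \frac{\tilde m_n-Z_0^\top\theta^\star}{\tau_n}\rightsquigarrow\mathsf N(0,1).$$

*(d) If $EZZ^\top$ has bounded condition number, then the proportion of coefficients $\theta^\star_1,\dots,\theta^\star_d$ that lie in their equal-tailed $1-\alpha$ credible intervals under $\Pi_{n,\hat\omega}$ converges in probability to $1-\alpha$.*

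*Proof.* See Appendix A.4. ∎

By (c), the intervals have length $2z_{\alpha/2}\tau_n\{1+o_P(1)\}$. This is the rate of Syring and Martin (2017) with $n/d$ in place of $n$. It is attained without knowing $\gamma$ and without a logarithmic factor. Their Lemma 1 permits scales that vanish strictly more slowly than $n^{-\gamma/(1+2\gamma)}$, and (a) places the calibrating scale exactly at the corresponding boundary.

The proof has a geometric interpretation. At scale $\omega_n(\rho)$ there is a number $v$ such that posterior draws lie at squared distance about $2vr^2$ from one another and $(1+\rho)vr^2$ from $\theta^\star$. At $\rho=1$ these distances agree, so the truth is positioned like one more posterior draw. For a correct Bayesian model, this symmetry is the Nishimori identity (Nishimori 2001). Rule (1) produces it without a model.

## 4 Examples

*Example 1.* Let $X=Z^\top\theta^\star+W$, with $W$ independent of $Z$. Suppose $W$ has distribution function $F$, median 0, and a bounded density $f$ that is continuous and positive at 0. Take $\eta(X,Z)=F(W)$. This adds covariates to the simulation design of Syring and Martin (2017). Here $\gamma=1$, $\mu=2f(0)^2$ and $\kappa^2=2f(0)^2/\pi$. Therefore, whatever $F$ is,
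$$\hat\omega\sim2(\pi d/n)^{1/3}.$$
Also $\rho=\{\omega/\omega_n(1)\}^{3/2}$, so a scale that is 40% too large lowers the limiting coverage of a 90% interval to about 80%.

The case $d=1$ is outside Theorem 3, but the comparison is suggestive. For $n=250,500,1000$, the formula gives $cn^{-1/4}$ with $c\approx1.85,1.75,1.65$. Syring and Martin found empirically that $cn^{-1/4}$ with $c\in(1,2)$ worked well.

*Example 2.* With $X$ as above, let
$$\eta(X,Z)=\tfrac12\bigl[1+k(Z)\,\mathrm{sign}(W)\min(|W|^\gamma,1)\bigr],$$
where $k$ is any measurable function with values in $[c,1]$. Theorem 3 applies with $h=f(0)k$. Thus the reliability of a patient's report may depend on all the covariates in an unknown way.

## 5 Conclusion

With many covariates, the Gibbs posterior for the MCID can be calibrated at all levels at once, and the posterior itself identifies the scale that does this.

The result has limits. The guarantees concern a randomly drawn patient or a proportion of the coefficients, not each prespecified contrast. Jumps in $\eta$ and asymmetric cusps are not covered, and Assumption 3 restricts the design. The bound $7/4$ in Theorem 2 comes from the proof and is not claimed to be sharp. We have not studied finite-sample accuracy or the cost of sampling from the posterior.

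## A Technical details and proofs

### A.1 Preliminary results

Replacing $X$ by $X-Z^\top\theta^\star$ and $\theta$ by $A^\top(\theta-\theta^\star)$, we may assume $\theta^\star=0$, $Z=\xi$ and $\|\cdot\|=|\cdot|$. Constants may change from line to line.

Rosenthal's inequality gives $E|\xi^\top u|^{3+2\gamma}\le C$ for unit vectors $u$, and Assumption 2 gives $E\{h|\xi^\top u|^{1+\gamma}\}\ge c$. By Cauchy–Schwarz, there is then $c_0>0$ with
$$E\bigl[h\,1\{|\xi^\top u|\ge c_0\}\bigr]\ge c_0\qquad(|u|=1).\tag{3}$$
In particular, $\mu$, like $\kappa$, is bounded away from 0 and $\infty$. Arguing along subsequences, we assume both converge and replace them by their limits.

Write $\theta=rt$, $\omega=\lambda r^\gamma$ and $\bar t=\min(|t|,1/r)$. Define
$$H_n(t)=-nr^\gamma\{R_n(rt)-R_n(0)\},\qquad \Psi_n(t)=r^{-1-\gamma}\{R(rt)-R(0)\},$$
$$V_n(t,t')=r^{-1}P|\ell_{rt}-\ell_{rt'}|,\qquad \hat V_n(t,t')=r^{-1}\mathbb P_n|\ell_{rt}-\ell_{rt'}|.$$
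The posterior is proportional to $e^{\lambda H_n}$ times the prior. Angle brackets denote averages over independent draws from the Gibbs measure under discussion. Since $nr^{1+2\gamma}=d$,
$$EH_n=-d\Psi_n,\qquad \hat\rho(\omega)=\tfrac14\lambda^2\langle\hat V_n(t,t')\rangle.\tag{4}$$
Assumptions 1 and 2 give $c\bar t^{1+\gamma}\le\Psi_n(t)\le C\bar t^{1+\gamma}$ and $V_n(t,t')\le C(\bar t+\bar t')$. Uniformly on balls of fixed radius, they also give
$$\Psi_n(t)=\frac{E\{h|\xi^\top t|^{1+\gamma}\}}{1+\gamma}+o(1),\qquad V_n(t,t')=E\{p_0|\xi^\top(t-t')|\}+o(1),\tag{5}$$
and $\mathrm{Var}\{H_n(t)-H_n(t')\}=d\{V_n(t,t')+o(1)\}$.

The first lemma does not need $d\to\infty$.

**Lemma 1.** *The following quantity is $O_P(1)$:*
$$M_n=\sup_t\frac{|H_n(t)+d\Psi_n(t)|}{d(1+\bar t)}+\sup_{t,t'}\frac{|\hat V_n-V_n|(t,t')}{r^\gamma(1+\bar t+\bar t')}.$$

*Proof.* Let $f$ range over the functions $\ell_\theta-\ell_0$, or over $|\ell_\theta-\ell_{\theta'}|$, with parameters of norm at most $\delta\in[r,1]$. These functions take values in $\{-1,0,1\}$ and are Lipschitz in their parameters in $L_1(P)$. Their level sets, and those of their differences, form classes of VC dimension $O(d)$.

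Chain along Euclidean nets of mesh $\delta2^{-j}$ until the mesh is at most $d/n$. Level $j$ has at most $e^{Cd(j+1)}$ links, each of variance at most $C\delta2^{-j}$. By Bernstein's maximal inequality, the links contribute at most
$$C\sum_j\bigl\{\sqrt{nd(j+1)\delta2^{-j}}+d(j+1)\bigr\}\le C\sqrt{nd\delta}+Cd\log^2(n/d)$$
to $E\sup_f|n(\mathbb P_n-P)f|$.

For a class of sets of VC dimension $O(d)$ and probabilities at most $a\le1$, the standard bound on this expected supremum is $C\{\sqrt{nda\log(e/a)}+d\log(e/a)\}$ (Giné and Koltchinskii 2006). With $a=Cd/n$, it bounds the remainder of the chain by $Cd\log(n/d)$. Since $\sqrt{nd\delta}\ge dr^{-\gamma}$, the total is at most $C\sqrt{nd\delta}$. With $a=1$, it gives $C\sqrt{nd}$ for unrestricted parameters.

Take $\delta=2^jr$ and note that $r^\gamma\sqrt{nd\delta}=2^{j/2}d$. Summing over dyadic shells gives $EM_n\le C\sum_j2^{-j/2}$. ∎

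**Lemma 2.** *Fix $M$ and $\Lambda$, and put $L=\lambda^{-1/(1+\gamma)}$. There is $K$ such that, for large $n$, on the event $\{M_n\le M\}$,*
$$\langle(1+\bar t)1\{|t|>KL\}\rangle\le Le^{-d}\quad\text{for all }\lambda\in[r^{1/2},\Lambda].$$

*Proof.* In this range, $L\ge c$ and $rL\to0$. On $|t|\le L$ we have $\lambda H_n\ge-Cd$. On $|t|>KL$, for large $K$, we have $H_n\le-cd\bar t^{1+\gamma}$.

The prior density varies by a factor of at most $e^{Cd}$ on $|t|\le1/r$. So, for integers $j\ge K$, the part of the shell $jL<|t|\le(j+1)L$ in that ball has posterior mass at most $e^{Cd}(j+1)^de^{-cdj^{1+\gamma}}$.

On $|t|>1/r$ we have $\lambda H_n\le-c\sqrt{nd}$, while
$$\Pi(|t|\le L)\ge e^{-Cd}(rL)^d\,\Pi(|t|\le1/r)=e^{-o(\sqrt{nd})}.$$
That region therefore has posterior mass at most $e^{-c\sqrt{nd}}$. Multiply each mass by the largest value of $1+\bar t$ on its region and sum. ∎

The next lemma says that, apart from a shift chosen from a small set, the problem is isotropic. This is why one scale suffices under heteroscedasticity. It is in the spirit of Hall and Li (1993), and the proof uses the energy-decrement argument of Frieze and Kannan (1999). Put
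$$\Psi(b,a)=\frac{E\{h(\xi)|\xi^\top b+aN|^{1+\gamma}\}}{1+\gamma},\qquad \psi(a)=\frac{\mu a^{1+\gamma}}{1+\gamma},\qquad \mathbb B=\{t:|t|\le K\},$$
where $K\ge1$ is fixed. Note that $\Psi(0,a)=\psi(a)+o(1)$ for $a\le K$.

**Lemma 3.** *The ball $\mathbb B$ is covered by $e^{o(d)}$ deterministic sets $\Gamma_b\subset\mathbb B$, indexed by vectors $b$, with the following properties. Uniformly over $t\in\Gamma_b$ and $t'\in\Gamma_{b'}$, we have $|t-b|\le K$, $|t-b|_\infty=o(1)$, and*
$$\Psi_n(t)=\Psi(b,|t-b|)+o(1),\qquad \bigl|V_n(t,t')-\kappa|t-t'|\bigr|\le C|b-b'|+o(1).$$
*The cell $\Gamma_0$ contains a fraction $1-o(1)$ of each centered sphere in $\mathbb B$, uniformly in the radius. For each $\epsilon>0$ there is $c(\epsilon)>0$ such that*
$$\Psi(b,a)\ge\Psi(0,a)+c(\epsilon)1\{|b|>\epsilon\},\qquad 0\le a\le K.\tag{6}$$

*Proof.* For $q\in\{1,1+\gamma\}$ and vectors of norm at most $2K$, let
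$$e_{b,x}=|\xi^\top(b+x)|^q-E_N\bigl|\xi^\top b+|x|N\bigr|^q .$$
We first claim that $Ee_{b,x}e_{b,y}\to0$ as $\delta\to0$, uniformly in $n$ and over
$$|x|_\infty,\ |y|_\infty,\ |x^\top b|,\ |y^\top b|,\ |x^\top y|\le\delta .$$
Take any such sequence. Set aside the first coordinate and those with $|b_j|>\sqrt\delta$. There are at most $1+4K^2/\delta$ of them, so $x$ and $y$ have vanishing norm on them. The Lyapunov central limit theorem applies to the other coordinates. Hence, along a subsequence, $(\xi^\top b,\xi^\top x,\xi^\top y)$ converges in law to three independent variables, the last two centered normal with variances $\lim|x|^2$ and $\lim|y|^2$. Given the first variable, the limits of $e_{b,x}$ and $e_{b,y}$ are independent and centered. The moment bound gives uniform integrability, which proves the claim.

Fix $\epsilon>0$, and let $C_1$ bound $h$ and $p_0$. Choose $\delta\le\epsilon$ so that the expectation in the claim is at most $\epsilon^2/(2C_1^2)$ in absolute value. For $w\in\{h,p_0\}$, call $x$ *exceptional for $(b,w,q)$* if
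$$|x|\le2K,\qquad |x|_\infty\le\delta,\qquad |x^\top b|\le\delta,\qquad |E(we_{b,x})|>\epsilon.$$
Suppose $x_1,\dots,x_m$ are exceptional and $|x_i^\top x_j|\le\delta$ for $i\ne j$. With suitable signs, Cauchy–Schwarz gives
$$m^2\epsilon^2\le C_1^2E\Bigl(\sum_i\pm e_{b,x_i}\Bigr)^2\le Cm+m^2\epsilon^2/2.$$
So $m\le C/\epsilon^2$. Fix a longest such list. By maximality, no $x$ with $\max_i|x^\top x_i|\le\delta$ is exceptional.

Let $\mathcal U_b$ consist of the coordinate vectors, $b$ itself, and the lists for $(b,h,1+\gamma)$ and $(0,p_0,1)$. Define
$$\Gamma_b=\{t\in\mathbb B:\ |t-b|\le K,\ |u^\top(t-b)|\le\delta/2\text{ for all }u\in\mathcal U_b\}.$$
Given $t\in\mathbb B$, start at $b=0$. While some $u\in\mathcal U_b$ violates its constraint, replace $b$ by $b\pm\delta u/(8K^2)$, using the sign of $u^\top(t-b)$. Each step lowers $|t-b|^2$ by at least $\delta^2/(16K^2)$. Thus $|b|\le2K$ throughout, and the procedure stops after a bounded number of steps with $t\in\Gamma_b$. Only polynomially many $b$, as a function of $d$, can occur.

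For $t\in\Gamma_b$ and $t'\in\Gamma_{b'}$, the vector $t-b$ is not exceptional for $(b,h,1+\gamma)$, and $(t-b)-(t'-b')$ is not exceptional for $(0,p_0,1)$. With (5), this gives both approximations up to $\epsilon+o(1)$. Now let $\epsilon\to0$ so slowly that there are $e^{o(d)}$ cells, $|\mathcal U_0|\le2d$ and $\delta\ge d^{-1/4}$. Spherical concentration and a union bound give the assertion about $\Gamma_0$.

Finally, $y\mapsto E|y+aN|^{1+\gamma}$ is even, strictly convex, and jointly continuous in $(y,a)$. Its excess over its value at zero is therefore nonnegative, and is bounded away from zero for $|y|\ge c_0\epsilon$ and $a\le K$. Together with (3), this proves (6). ∎

### A.2 The Gaussian model

We use two standard facts (see Panchenko 2013, Chapter 1). Let $G$ be a centered Gaussian process, let $\nu$ be a finite measure, and put $\delta_G(t,t')=E\{G(t)-G(t')\}^2$.

**(G1)** $\frac{d}{ds}E\log\int e^{\sqrt sG}d\nu=\frac14E\langle\delta_G(t,t')\rangle$. Replacing $G$ by another such process $G'$ changes $E\log\int e^Gd\nu$ by at most $\frac14\sup|\delta_G-\delta_{G'}|$.

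**(G2)** The variable $\log\int e^Gd\nu$ has variance at most $E\langle\mathrm{Var}\,G(t)\rangle$. It is sub-Gaussian with variance proxy $\sup_t\mathrm{Var}\,G(t)$.

Call $d^{-1}E\log\int_Se^Gd\nu$ the *free energy* of $S$. When $\sup\mathrm{Var}\,G=O(d)$, (G2) shows that the free energy of a union of $e^{o(d)}$ sets is the largest of their free energies, up to $o(1)$. We call this the *union rule*.

Let $B$ be Lévy's Brownian motion on $\mathbb R^d$, so that $B(0)=0$ and $\delta_B(t,t')=|t-t'|$. With $\nu=\mathsf N(0,I/(2d))$, define
$$F(\rho)=\frac1dE\log\int e^{2\sqrt{\rho d}B}d\nu,$$
$$F_2(\rho,J)=\frac1dE\log\iint_{|t-t'|\in J}e^{2\sqrt{\rho d}\{B(t)+B(t')\}}\nu(dt)\nu(dt').$$
Let $\chi(y)=(1-y)^2/(1+y)$.

**Lemma 4.**

*(a) $F(\rho)\le\rho$ for all $\rho\ge0$.*

*(b) For $\rho\le7/4$, any interval $J\subset[0,\infty)$ and any $y\in J$,*
$$F_2(\rho,J)\le2\rho-(7/4-\rho)\chi(y)+C|J|.$$

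*(c) For $\rho<7/4$, $F(\rho)\to\rho$. This remains true if the integral is restricted to a sufficiently large ball of fixed radius.*

*Proof.* We use the statistical tilt symmetry of Schulz, Villain, Brézin and Orland (1988). Multiplying $\mathsf N(0,\tau I/d)$ by $e^{u^\top t}$ translates it and multiplies its mass by $e^{\tau|u|^2/(2d)}$. Since $B$ has stationary increments, the expected log integral increases by exactly $\tau|u|^2/(2d)$, and the law of the Gibbs covariance matrix is unchanged. That matrix is the Hessian in $u$ of the log integral, so Tonelli's theorem shows that its expectation is $\tau I/d$. Taking $\tau=1/2$ gives
$$E\langle|t-t'|^2\rangle=1.\tag{7}$$
By (G1), $F'(\rho)=E\langle|t-t'|\rangle\le1$, which proves (a).

For (b), note that under $\nu\otimes\nu$ the midpoint of $(t,t')$ is $\mathsf N(0,I/(4d))$ and independent of $t-t'$. So the same symmetry applies to the midpoint in the constrained system. Two independent pairs $(t,t')$ and $(u,u')$ from that system have midpoints at mean squared distance $1/2$.

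The average of the four squared distances between the two pairs equals the squared distance between their midpoints plus $(|t-t'|^2+|u-u'|^2)/4$. By (G1) and Jensen's inequality,
$$\begin{aligned}\partial_\rho F_2&=E\langle|t-u|+|t-u'|+|t'-u|+|t'-u'|-|t-t'|-|u-u'|\rangle\\&\le4\sqrt{(1+y^2)/2}-2y+C|J|\ \le\ 2+\chi(y)+C|J|.\end{aligned}$$

The chi-square Chernoff bound gives $F_2(0,J)\le-\inf_{a\in J}\{(a^2-1)/2-\log a\}$. We claim that $(a^2-1)/2-\log a\ge\frac74\chi(a)$. The difference vanishes at $a=1$, and its derivative is
$$\frac{(a-1)(4a^3+5a^2-9a+4)}{4a(1+a)^2}.$$
The cubic equals $(a+1)(2a-1)^2+5a^2-6a+3>0$, so the claim holds. Since $\chi$ is Lipschitz, integrating in $\rho$ proves (b).

For (c) we follow the replica-coupling method of Guerra and Toninelli (2002). All bounds are uniform over $\rho\le\bar\rho<7/4$. Put $\Delta=\rho-F\ge0$. By (7),
$$\Delta'=\tfrac12E\langle(1-|t-t'|)^2\rangle .$$
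Applying Jensen's inequality to the normalizing constant gives, for large $K_0$,
$$E\langle|t|^21\{|t|>K_0\}\rangle\le\iint_{|t|>K_0}|t|^2e^{2\rho d|t-u|}\nu(dt)\nu(du)\to0.\tag{8}$$
Partition $[0,2K_0]$ into finitely many intervals $J$ of length at most $\epsilon$. By (b) and (G2), the Gibbs mass of pairs in the ball of radius $K_0$ with distance in $J$ is at most
$$\exp\bigl[d\{2\Delta-(7/4-\rho)\textstyle\sup_J\chi+C\epsilon+o_P(1)\}\bigr].$$
So, apart from vanishing mass, $(1-|t-t'|)^2\le C(\Delta+\epsilon)$. With (8), this gives $\Delta'\le C(\Delta+\epsilon)+o(1)$. Since $\Delta(0)=0$ and $\epsilon$ is arbitrary, Gronwall's inequality gives $\Delta\to0$. The last assertion follows from (8) and (G2). ∎

Fix $\rho\in(0,7/4)$ and $\lambda=\lambda(\rho)$, and set
$$s=\kappa\lambda^2,\qquad v=8\rho^2/s^2,\qquad \sigma^2=(1+\rho)v.$$
Equation (2) is equivalent to
$$\sigma/v=\lambda\mu\sigma^\gamma.\tag{9}$$
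Let $m$ be $(d/2\pi)^{d/2}$ times Lebesgue measure. For a set $S$ of $k$-tuples, let $\mathcal Q(S)$ be its free energy for the weight
$$\prod_{l\le k}\exp\{\sqrt{sd}\,B(t^l)-d|t^l|^2/(2v)\}\,m(dt^l).$$
Put
$$Q(u)=\tfrac12\log u+s\sqrt{u/8},\qquad f(a)=\min_{u>0}\{Q(u)+a^2/(2u)\}.$$
The minimizer solves $u(1+s\sqrt{u/8})=a^2$. Hence $f'(a)=a/u$, which is strictly decreasing in $a$. So $f$ is strictly concave, with $f'(\sigma)=\sigma/v$ and $f(\sigma)=Q(v)+\sigma^2/(2v)$.

Call deterministic sets $S_n$ of $k$-tuples *rare* if, for each $K$, there is $c>0$ with the following property. For large $n$, a uniformly random rotation of any tuple in $\mathbb B^k$ falls in $S_n$ with probability at most $e^{-cd}$.

**Lemma 5.**

*(a) For every $a>0$, $d^{-1}E\log\int_{|t|\le a}e^{\sqrt{sd}B}dm\le f(a)$.*

*(b) For every $\epsilon>0$, $\mathcal Q\{t:||t|-\sigma|\le\epsilon\}\to Q(v)$.*

*(c) Let $S\subset\mathbb B^k$ be rare, or be the set on which some pairwise distance differs from $\sqrt{2v}$ by more than $\epsilon$. Then $\limsup\mathcal Q(S)<kQ(v)$.*

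*Proof.* The substitution $t=\sqrt{2u}\,t'$ shows that the weight $e^{\sqrt{sd}B(t)-d|t|^2/(2u)}m(dt)$ has total free energy $\frac12\log u+F(s\sqrt{u/8})$. By Lemma 4, this is at most $Q(u)$ for every $u$, which gives (a). It converges to $Q(v)$ when $u=v$.

The function $f(a)-a^2/(2v)$ has its unique maximum $Q(v)$ at $a=\sigma$. Split a large ball into thin shells and apply (a) and the union rule. The part with $||t|-\sigma|>\epsilon$ has upper limiting free energy below $Q(v)$, so the rest must attain $Q(v)$. This proves (b).

For distances, (c) follows from Lemma 4(b) and the union rule, with each of the other $k-2$ factors contributing at most $Q(v)$. For rare sets, the law of $B$ is rotation invariant, so we may average the log integral over rotations of $S$. Jensen's inequality then gives $\mathcal Q(S)\le kQ(v)-c$. ∎

### A.3 Geometry of the posterior draws

**Lemma 6.** *Fix $k\ge2$, $\epsilon>0$, a compact subset of $(0,7/4)$, and rare sets $S_n$. Let $t^1,\dots,t^k$ be independent draws from the posterior at scale $\omega_n(\rho)$. The following hold with posterior probability $1-o_P(1)$, uniformly over $\rho$ in the compact set. The tuple avoids $S_n$, and, for all $l\ne j$,*
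$$|t^l|_\infty\le\epsilon,\qquad \bigl||t^l|-\sigma\bigr|\le\epsilon,\qquad \bigl||t^l-t^j|-\sqrt{2v}\bigr|\le\epsilon,$$
$$\bigl|V_n(t^l,t^j)-\kappa|t^l-t^j|\bigr|\le\epsilon .$$

*Proof.* First fix $\rho$ and $K>\sigma+1$. For non-null $S\subset\mathbb B^k$, where $k=1$ is also allowed, put
$$\mathcal F_n(S)=d^{-1}\log\int_Se^{\lambda\sum_lH_n(t^l)}\,dm^{\otimes k}.$$
Let $\bar{\mathcal F}_n(S)$ be its expectation when $H_n$ is replaced by a Gaussian process with the same mean and covariance.

*Step 1: Gaussian replacement.* We show that $\mathcal F_n(S)-\bar{\mathcal F}_n(S)\to0$ in $L_2$, uniformly over deterministic $S$. We use Lindeberg's method, as in Chatterjee (2006).

The centered exponent is a sum of $n$ independent copies of a process $\zeta$ with $|\zeta|\le Cr^\gamma$ and $E\zeta^2\le Cd/n$. For a probability measure $\nu$ independent of $\zeta$, the third derivative of $a\mapsto\log\nu(e^{a\zeta})$ on $[0,1]$ is bounded by $8\nu(|\zeta|^3e^{|\zeta|})\nu(e^{|\zeta|})$. Therefore
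$$E\log\nu(e^\zeta)=\tfrac12E\,\mathrm{Var}_\nu(\zeta)+O(r^\gamma d/n).$$
A Gaussian process with the same covariance has the same leading term, with remainder $O((d/n)^{3/2})$. Replacing the summands one at a time changes the expected log integral by $o(d)$.

Also $\{\log\nu(e^\zeta)\}^2\le C\nu(\zeta^2)$. So the Efron–Stein inequality bounds the variance of the log integral by $Cd$.

*Step 2: one draw.* By (9), the strictly concave function $f-\lambda\psi$ has its unique maximum, say $\phi$, at $\sigma$.

Consider the part of $\Gamma_b$ on which $|t-b|\in[a-\delta,a]$. By Lemma 3 and (G1), its centered Gaussian exponent may be replaced by $\sqrt{sd}\,B(t-b)$ at a cost of $o(1)$. Lemma 5(a) then bounds its $\bar{\mathcal F}_n$ by
$$f(a)-\lambda\Psi(b,a)+C\delta+o(1).$$
For $\epsilon'\in(0,1)$, let
$$T=\bigcup_{|b|\le\epsilon'}\bigl\{t\in\Gamma_b:\ \bigl||t-b|-\sigma\bigr|\le\epsilon'\bigr\}.$$
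Taking $\delta$ small, (6) and the union rule give
$$\limsup\bar{\mathcal F}_n(\mathbb B\setminus T)<\phi.\tag{10}$$

For a lower bound, restrict the model defining $\mathcal Q$ to the shell $||t|-\sigma|\le\delta$. By rotation invariance and Lemma 3, $\Gamma_0$ has expected Gibbs mass tending to one. By (G2) and Lemma 5(b), its intersection with the shell has $\mathcal Q\to Q(v)$. On this intersection, Lemma 3 and (G1) give
$$\bar{\mathcal F}_n\ge Q(v)+\sigma^2/(2v)-\lambda\psi(\sigma)-C\delta-o(1).$$
Letting $\delta\to0$, we obtain
$$\liminf\bar{\mathcal F}_n(\mathbb B)\ge\phi.\tag{11}$$

*Step 3: several draws.* For $t,t'\in T$, each of
$$|t|_\infty,\qquad |t|-\sigma,\qquad \Psi_n(t)-\psi(\sigma),\qquad V_n(t,t')-\kappa|t-t'|$$
is at most $C\epsilon'+o(1)$ in absolute value. The increment variances of a sum over $k$ draws are fixed linear combinations of those for one draw. So (G1) gives, for any $S\subset\mathbb B^k$,
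$$\bar{\mathcal F}_n(S\cap T^k)\le\mathcal Q(S)+k\{\phi-Q(v)\}+C\epsilon'+o(1).$$
For either set in Lemma 5(c), the upper limit of the right side is below $k\phi$ when $\epsilon'$ is small.

The log prior density varies by $o(d)$ on $\mathbb B$. Combining the last bound with (10), (11) and Step 1, the tuples in $\mathbb B^k$ that violate the conclusion have posterior mass at most $e^{-cd}$, with probability tending to one.

*Step 4: uniformity.* On $\{M_n\le M\}$, Lemma 2 provides one $K$ for which the mass outside $\mathbb B$ vanishes uniformly over the compact set. On the same event, $|H_n|\le Cd$ on $\mathbb B$. Changing $\lambda$ to $\lambda'$ therefore changes posterior probabilities conditional on $\mathbb B^k$ by a factor of at most $e^{Cd|\lambda-\lambda'|}$.

So the exponential bound, applied with $\epsilon/2$, persists in a neighborhood of each $\rho$. Continuity of $v$ and $\sigma$, a finite subcover, and $M\to\infty$ complete the proof. ∎

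### A.4 Proofs from Section 3

*Proof of Theorem 1.* Let $U_n=\Pi_{n,\omega_n}(\theta\le0)$. Correct coverage at all levels would make $\min(U_n,1-U_n)$ converge in law to $\mathsf{Unif}(0,1/2)$. Along a subsequence, $\lambda=\omega_nr^{-\gamma}$ is bounded or tends to infinity. Put $L=\min(\lambda^{-1/(1+\gamma)},1/r)$ and
$$J_\pm=(rL)^{-1}\int_{\pm\theta>0}e^{\lambda H_n(\theta/r)}\Pi(d\theta),\qquad\text{so that}\quad U_n=\frac{J_-}{J_-+J_+}.$$

Suppose $\lambda$ is bounded. Expanding the exponential for each observation gives
$$Ee^{\pm4\lambda H_n(t)}\le\exp\{\mp4\lambda\Psi_n(t)+C\lambda^2\bar t\}.$$
Hence $\|e^{\lambda H_n(t)}\|_4\le Ce^{-c\lambda\bar t^{1+\gamma}}$ for all $t$, and $\|e^{-\lambda H_n(t)}\|_4\le C$ for $|t|\le L$. Minkowski's and Jensen's inequalities show that $J_\pm$ and $1/J_\pm$ are bounded in $L_4$. Then $E\min(U_n,1-U_n)^{-2}$ is bounded. By Fatou's lemma, this contradicts the uniform limit.

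Suppose instead that $\lambda\to\infty$. By the functional central limit theorem for the local empirical process, $H_n$ converges in law, uniformly on compact sets, to
$$H(t)=\sqrt{p_0}\,B(t)-h|t|^{1+\gamma}/(1+\gamma).$$
By Lemma 1, $H_n\le-c\bar t^{1+\gamma}$ outside a compact set with probability arbitrarily close to one. Laplace's principle gives
$$\lambda^{-1}\log(J_+/J_-)\rightsquigarrow\sup_{t>0}H(t)-\sup_{t<0}H(t).$$
The two suprema are independent and have continuous laws, so the limit is almost surely nonzero. Thus $\min(U_n,1-U_n)\to0$ in probability, again a contradiction. ∎

*Proof of Theorem 2.* By Lemmas 1, 2 and 6, $\langle\hat V_n\rangle\to\kappa\sqrt{2v}$ in probability, uniformly in $\rho$. Then (4) gives $\hat\rho\to s\sqrt{2v}/4=\rho$.

Let $U(x)=\langle1\{Z_0^\top t\le\sqrt v\,x\}\rangle$. For fixed $x_1,\dots,x_k$,
$$E_{Z_0}\prod_{l\le k}U(x_l)=\bigl\langle P_{Z_0}(Z_0^\top t^l\le\sqrt v\,x_l\text{ for all }l\le k)\bigr\rangle .$$
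By Lemma 6, the draws have vanishing sup norms, squared lengths tending to $(1+\rho)v$, and pairwise inner products tending to $\rho v$. The Lyapunov central limit theorem in $Z_0$ shows that the right side converges in probability, uniformly in $\rho$, to
$$P(\sqrt\rho\,N_0+N_l\le x_l\text{ for all }l\le k)=E\prod_{l\le k}\Phi(x_l-\sqrt\rho\,N_0).\tag{12}$$

Taking every $x_l=0$, the conditional moments of $U(0)$ given the data converge to those of $\Phi(\sqrt\rho\,N_0)$. These variables are bounded and the limit law is continuous, so the distribution functions converge uniformly. Finally, $Z_0^\top\theta^\star$ is covered exactly when $\alpha/2\le U(0)\le1-\alpha/2$. ∎

*Proof of Theorem 3.* We first rule out an early crossing in (1). If $\lambda\le r^{1/2}$, then $\omega^2\le d/n$, and $D_n\le n$ gives $\hat\rho\le1/4$. If $r^{1/2}\le\lambda\le1$, then (4) and Lemmas 1 and 2 give
$$\hat\rho\le C_M\lambda^{2-1/(1+\gamma)}\quad\text{on }\{M_n\le M\}.$$
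So, with probability arbitrarily close to one, there is no crossing below some fixed $\lambda_0>0$. Theorem 2 applies from $\lambda_0$ up to $\lambda(3/2)$, and yields $\hat\omega/\omega_n(1)\to1$ in probability. Evaluating (2) at $\rho=1$ proves (a). The uniformity in Theorem 2 gives (b).

At $\rho=1$ we have $r\sqrt v=\tau_n$. By (12), the finite-dimensional laws of $U$ at $\hat\omega$ converge to those of $x\mapsto\Phi(x-N_0)$. Hence $W_n=-\Phi^{-1}(U(0))\rightsquigarrow\mathsf N(0,1)$, and $U(x)-\Phi(x-W_n)=o_P(1)$ for each $x$. Monotonicity makes this uniform in $x$. The median of $U$ is then $W_n+o_P(1)$, which proves (c).

For (d), return to the original coordinates. There $\theta_j-\theta_j^\star$ is a positive multiple of $u_j^\top t$, where $u_j$ is the normalized $j$th row of $A^{-\top}$. Since $EZZ^\top=AA^\top$, the condition number bound gives $\sum_ju_ju_j^\top\preceq CI$. For a bounded Lipschitz function $\varphi$, the average
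$$d^{-1}\sum_{j\le d}\varphi(\sqrt d\,u_j^\top t^1,\dots,\sqrt d\,u_j^\top t^k)$$
is therefore $C$-Lipschitz in the tuple. By concentration of Haar measure, the set where it differs from its rotational average by more than $\epsilon$ is rare.

The rotational average depends only on the Gram matrix of the tuple. It approaches the Gaussian expectation of $\varphi$ with that covariance. By Lemma 6, the displayed average thus converges under the posterior to $E\varphi(\{\sqrt v(N_0+N_l)\}_{l\le k})$. Approximating the indicator of the negative orthant from above and below gives
$$d^{-1}\sum_{j\le d}\Pi_{n,\hat\omega}(\theta_j\le\theta_j^\star)^k\to E\Phi(N_0)^k=\frac1{k+1}$$
in probability, for every $k$. So the empirical distribution of these posterior probabilities converges to the uniform law, which proves (d). ∎
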